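\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Tl}{T^{\mathrm{live}}_N}
\newcommand{\To}{T^{\mathrm{opt}}_N}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Leaderboards in a Poissonian Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}
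\maketitle

\begin{abstract}
We ask what the organizer of the $N$-player race of Nutz and Zhang should disclose about the number of players who have finished. We allow arbitrary public, anonymous feedback and consider symmetric equilibria under quadratic effort cost. The players' payoff turns out not to depend on the feedback. When rewards stop at a target rank, a live leaderboard minimizes the expected time to reach that rank if and only if the effort it induces increases along the race. For piecewise $C^1$ reward schemes, giving no feedback raises the limit of this time as $N\to\infty$ above its mean field value, by an explicit constant which is the largest possible. For the same schemes we find the best improvement over the live leaderboard to leading order. It is obtained by freezing the leaderboard on explicit intervals of ranks.
\end{abstract}

\section{Introduction}\label{se:intro}

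This paper is about what the organizer of a race should tell the competitors about the prizes that are left. We work in the Poissonian competition of Nutz and Zhang~\cite{NZ}. Each of $N$ players chooses the intensity $\lambda$ with which she completes a task, pays $c\lambda^2$ per unit of time, and receives $R_n$ if she is the $n$-th to arrive. A principal wants to minimize the expectation of the time $T$ of the $n_0$-th arrival.

In~\cite{NZ} the leaderboard is live, meaning that every arrival is announced at once, and the principal designs the rewards. Here the rewards are given and she designs the leaderboard. She may commit to any public messages about past arrival times: delayed, coarse or random ones, or none at all. The messages do not identify players and, as in~\cite{NZ}, equilibria are symmetric.

The mean field game suggests that the question is empty. With a continuum of players, the proportion that has arrived is deterministic, so a leaderboard shows nothing that the players could not compute. For finite $N$ the question looks intractable instead, since it is a dynamic information design problem with many forward-looking receivers. Both impressions are misleading.

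Our first result solves the game under any feedback (Theorem~\ref{th:equilibrium}). Let $n_t$ be the number of arrivals, $\cG_t$ the public information, and $\ell_n$ the equilibrium effort after $n$ arrivals when the leaderboard is live. Then $\lambda$ is an equilibrium if and only if
\[
 \lambda_t=\frac{E[(N-n_t)\ell_{n_t}\,|\,\cG_t]}{E[N-n_t\,|\,\cG_t]}.
\]
Thus the effort depends on the current belief but not on the information that is promised for later. Moreover, the players' payoff is the same under all policies.

The principal is not indifferent. Suppose from now on that exactly the first $n_0$ ranks are rewarded. Then the live leaderboard is optimal if and only if $\ell_0\le\dots\le\ell_{n_0-1}$ (Theorem~\ref{th:live}). For the optimal rewards of~\cite{NZ} and $n_0\ge2$, this holds exactly when $(N-n_0)(N-n_0+1)\ge N$. Hence their minimal completion time can be beaten with the same rewards if fewer than about $\sqrt N$ players go unrewarded.

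Next, let $n_0=\lceil\alpha N\rceil$ and let the rewards be sampled from a piecewise $C^1$ function $R>0$ on $[0,\alpha]$. With a live leaderboard, $ET$ tends to the mean field completion time $T_\alpha$. Without feedback,
\[
 \lim_{N\to\infty}ET=T_\alpha+\frac{2c}{R(\alpha)},
\]
and the limits that public feedback can produce are exactly the points between these two values (Theorem~\ref{th:limit}). For the optimal mean field scheme with $\alpha=1/2$, removing the leaderboard more than doubles the limit. The gap comes from rare events in which the players wrongly believe that the last prize is gone, and small consolation prizes remove it (Remark~\ref{rk:consolation}).

Finally, we solve the principal's problem to leading order for all such $R$. If $R$ has a jump in $(0,\alpha)$, she can gain an explicit multiple of $N^{-1/2}$ over the live leaderboard, by announcing nothing but the end of the race (Theorem~\ref{th:jump}). If $R$ is continuous, the gain is an explicit multiple of $N^{-1}$. It is obtained by freezing the leaderboard on intervals of ranks that are given by a rising sun construction (Theorem~\ref{th:smooth}).

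\subsection{Literature}

The model and its solution under a live leaderboard are due to~\cite{NZ}, whose results we cite with the numbering of the arXiv version. Our starting point is \cite[Proposition~2.5]{NZ}, which represents the mean field value as the reward of an agent who works for free at half the intensity of her rivals. Related rank-based games are studied in \cite{BCZ,YZZ}. Nutz and Zhang~\cite{NZ2} exhibit a failure of the mean field approximation in a stopping contest, for reasons unrelated to feedback.

Feedback in contests has a large literature. For two players and two stages, Aoyagi~\cite{Aoyagi} and Ederer~\cite{Ederer} show that its effect on expected effort is governed by the curvature of the marginal cost, with quadratic cost as the neutral case. In multi-battle team contests, Chen, Gao, Lu and Wang~\cite{CGLW} use that disclosure spreads incentives without changing their mean. Fu, Jiao and Lu~\cite{FJL} find that rent dissipation in a static all-pay auction does not depend on disclosure. These neutrality results are precursors of Theorem~\ref{th:equilibrium}.

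The closest continuous-time models are those of Halac, Kartik and Liu~\cite{HKL} and Bimpikis, Ehsani and Mostagir~\cite{BEM}, where rivals' successes are news about the feasibility of the task. In Ely, Georgiadis, Khorasani and Rayo~\cite{EGKR}, the principal informs contestants about their own success. Neither channel is present here. We are not aware of earlier results on optimal public feedback in a Poissonian race with a general vector of prizes, or on its effect in the mean field limit.

Our principal commits to a policy as in Bayesian persuasion~\cite{KG}. The proof of Theorem~\ref{th:smooth} optimizes over paths of posterior variances that cannot grow faster than under no disclosure. This idea appears in Ball~\cite{Ball} for a Gaussian state and a single receiver.

Section~\ref{se:game} solves the game for a given policy, Section~\ref{se:principal} treats the principal's problem for fixed $N$, and Section~\ref{se:large} lets $N\to\infty$. The proofs are in Appendix~\ref{se:proofs}.

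\section{The Game with Public Feedback}\label{se:game}

Fix $N\ge2$, $c>0$ and rewards $R_1\ge\dots\ge R_N=0$. Players who never arrive receive zero. We use the canonical space of $(\xi,\tau^1,\dots,\tau^N)$, where $\tau^i\in(0,\infty]$ is the arrival time of player $i$ and the principal's randomization device $\xi$ has a given law on a standard Borel space. Let $(\cF_t)$ be generated by $\xi$ and the processes $\1_{\{\tau^i\le t\}}$, and set
\[
 n_t=\#\{i:\tau^i\le t\},\qquad M_t=N-n_t .
\]
A \emph{policy} is a filtration $\G=(\cG_t)$ with $\cG_t\subseteq\sigma(\xi,n_s:s\le t)$. A \emph{control} is a bounded, nonnegative, $\G$-predictable process. A player knows whether she has arrived, and her control is her arrival intensity until then.

If player~1 uses the control $a$ and all others use $\lambda$, these intensities determine a unique law $P^{a,\lambda}$, constructed from one arrival to the next; see~\cite{Jacod}. The payoff of player~1 is
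\[
 J(a;\lambda)=E^{a,\lambda}\Big[R_{n_{\tau^1}}\1_{\{\tau^1<\infty\}}-\int_0^{\tau^1}ca_t^2\,dt\Big].
\]
We call $\lambda$ an \emph{equilibrium} if $J(\lambda;\lambda)\ge J(a;\lambda)$ for all controls $a$. We write $P=P^{\lambda,\lambda}$. Conditional expectations given $\cG_t$ are optional projections onto the usual $P$-augmentation of $\G$, and ``a.e.''\ refers to $dt\otimes dP$. Monotonicity is meant in the weak sense.

By \cite[Proposition~4.2]{NZ}, the value and the effort after $n<N$ arrivals under the live leaderboard are
\begin{equation}\label{eq:live}
 v_n=\frac{R_{n+1}+2(N-n-1)v_{n+1}}{1+2(N-n-1)},\qquad \ell_n=\frac{R_{n+1}-v_n}{2c},
\end{equation}
where $v_N=0$; we also set $\ell_N=0$. Since $v_n$ is an average of $R_{n+1},\dots,R_N$ with positive weights, $\ell_n\ge0$, and $\ell_n>0$ if and only if $R_{n+1}>0$. The recursion says that $(N-n-1)(v_n-v_{n+1})=c\ell_n$, so that
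\begin{equation}\label{eq:diff}
 \ell_{n+1}-\ell_n=\frac{\ell_n}{2(N-n-1)}-\frac{R_{n+1}-R_{n+2}}{2c},\qquad n\le N-2 .
\end{equation}
We denote by $g_n=(N-n)\ell_n$ the total arrival rate in the live game.

\begin{theorem}\label{th:equilibrium}
Let $\G$ be any policy. A control $\lambda$ is an equilibrium if and only if
\begin{equation}\label{eq:equilibrium}
 \lambda_t\,E[M_t|\cG_t]=E[g_{n_t}|\cG_t]\quad\mbox{a.e.}
\end{equation}
In every equilibrium, each player's payoff is $v_0$ and all positive rewards are claimed almost surely.
\end{theorem}

The reason for the invariance is the following. With quadratic cost, a player's value is the reward she would expect if she worked for free at half her equilibrium intensity. Under public feedback all remaining players have the same intensity. The rank of a player running at half speed then has the same law whatever the common speed is.

\subsection{Bracket Policies}

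We do not claim existence or uniqueness of equilibria for every filtration. Our bounds hold for all equilibria, and the policies that attain them belong to the following class. Partition $\{0,\dots,N\}$ into intervals, called \emph{brackets}, and display at each time the bracket containing $n_t$. Singletons give the live leaderboard, and a longer bracket freezes the display while $n_t$ runs through it.

\begin{proposition}\label{pr:bracket}
A bracket policy has an a.e.\ unique equilibrium. If the bracket $I$ with smallest element $j<N$ is entered at time $\sigma$, then $\theta_t=\int_\sigma^t\lambda_s\,ds$ solves
\begin{equation}\label{eq:bracket}
 \theta'=\frac{E[g_Z\,|\,Z\in I]}{E[N-Z\,|\,Z\in I]},\qquad Z\sim j+\Bin(N-j,1-e^{-\theta}),
\end{equation}
as long as $I$ is displayed.
\end{proposition}

A single bracket means no feedback; we call this the \emph{dark race}. In that case $\lambda_t=\lambda_N(\rho_t)$, where
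\begin{equation}\label{eq:dark}
 \lambda_N(r)=E[\ell_{\Bin(N-1,r)}],\qquad \rho_t'=\lambda_N(\rho_t)(1-\rho_t),\quad\rho_0=0 .
\end{equation}

\section{The Principal's Problem}\label{se:principal}

Fix $1\le n_0\le N-1$ and let $T=\inf\{t:n_t=n_0\}$. From now on we assume
\begin{equation}\label{eq:cutoff}
 R_{n_0}>0=R_{n_0+1},
\end{equation}
as is the case for the optimal rewards of \cite[Theorem~4.3]{NZ}. Let $\To$ be the infimum of $ET$ over all policies and all their equilibria. The live leaderboard yields
\[
 \Tl=\sum_{n<n_0}\frac1{g_n}.
\]
By \eqref{eq:diff}, $g_{n+1}\le(N-n-\frac12)\ell_n<g_n$ for $n<n_0$. So the total arrival rate decreases strictly along the race, whereas the individual effort $\ell_n$ can move either way.

Let $\la\cdot\ra_t$ and $\Cov_t$ denote mean and covariance under the conditional law of $n_t$ given $\cG_t$ and $\{t<T\}$. Where $P(t<T|\cG_t)=0$, we take this law to be $\delta_0$.

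\begin{proposition}\label{pr:decomp}
For every policy and every equilibrium, $ET=\Tl+\Delta+D$, where
\[
 \Delta=E\int_0^T\frac{\Cov_t(1/\ell,g)}{\la g\ra_t}\,\lambda_t\,dt,\qquad
 D=E\int_T^\infty\frac{M_t}{\la g\ra_t}\,\lambda_t\,dt .
\]
Moreover,
\begin{equation}\label{eq:late}
 \frac{E[n_\infty-n_0]}{g_0}\le D\le\frac{E[n_\infty-n_0]}{g_{n_0-1}}\le\frac1{\ell_{n_0-1}},
\end{equation}
and $D=0$ if $T$ is a $\G$-stopping time.
\end{proposition}

The term $\Delta$ is the effect of uncertainty about the current rank, and $D$ is the effect of uncertainty about whether the race is still on. By \eqref{eq:late}, each player who finishes \emph{after} the last prize is gone costs the principal at least as much time, on average, as the wait for the first arrival in the live game.

\begin{theorem}\label{th:live}
Under \eqref{eq:cutoff}, we have $\To=\Tl$ if and only if
\[
 \ell_0\le\ell_1\le\dots\le\ell_{n_0-1}.
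\]
If $\ell_n>\ell_{n+1}$ for some $n\le n_0-2$, then merging $n$ and $n+1$ into one bracket is strictly faster than the live leaderboard.
\end{theorem}

\begin{corollary}\label{co:NZ}
The live leaderboard is optimal when $R_1=\dots=R_{n_0}$. For the optimal rewards of \cite[Theorem~4.3]{NZ} with constant cost, it is optimal if and only if $n_0=1$ or $(N-n_0)(N-n_0+1)\ge N$.
\end{corollary}

\section{Large Populations}\label{se:large}

Fix $\alpha\in(0,1)$ and a decreasing function $R:[0,\alpha]\to(0,\infty)$. We assume that $R$ is continuous at $0$ and $\alpha$, and piecewise $C^1$ with finitely many pieces, each extending to a $C^1$ function on a closed interval. For large $N$, let $n_0=\lceil\alpha N\rceil$, $R_n=R((n-1)/N)$ for $n\le n_0$, and $R_n=0$ otherwise. The mean field effort and completion time of \cite[Sections~2--3]{NZ} are
\[
 \lambda^*(r)=\frac1{2c}\Big(R(r)-\frac1{2\sqrt{1-r}}\int_r^\alpha\frac{R(x)}{\sqrt{1-x}}\,dx\Big),\qquad
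 T_\alpha=\int_0^\alpha\frac{dr}{(1-r)\lambda^*(r)} .
\]
Note that $\lambda^*$ is bounded away from zero on $[0,\alpha]$ and that $\lambda^*(\alpha)=R(\alpha)/2c$.

\subsection{Distance to the Mean Field}

\begin{theorem}\label{th:limit}
(i) Uniformly over all policies and equilibria,
\[
 T_\alpha-O(N^{-1/2})\le ET\le T_\alpha+\frac{2c}{R(\alpha)}+O(N^{-1/2}).
\]
(ii) Let $\beta\in[\alpha,1]$. If only the $\lceil\beta N\rceil$-th arrival is announced, then
\[
 \lim_{N\to\infty}ET=T_\alpha+\frac{\beta-\alpha}{1-\alpha}\,\frac{2c}{R(\alpha)} .
\]
(iii) In the dark race, $ET\to T_\alpha+2c/R(\alpha)$, although $T\to T_\alpha$ in probability.
\end{theorem}

For the optimal scheme of \cite[Theorem~3.1]{NZ} with unit cost, unit budget and $\alpha=1/2$, the limit is about $0.83$ with a live leaderboard and $1.94$ without one.

\begin{remark}\label{rk:consolation}
The gap in (iii) relies on \eqref{eq:cutoff}. If $(N-n)/N^2$ is added to $R_n$ for every $n$, which costs less than $1/2$ in total, then $ET\to T_\alpha$ in the dark race. With a live leaderboard, it is never optimal to reward ranks beyond the target~\cite{NZ}. Without one, a vanishing fraction of the budget spent on those ranks has an effect of order one.
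\end{remark}

If the principal can use neither feedback nor consolation prizes, the best shape of $R$ changes. The optimal mean field scheme is strictly decreasing on $[0,\alpha]$, whereas the next result is reminiscent of the hidden equal-sharing contests of~\cite{HKL}.

\begin{proposition}\label{pr:equal}
Let $B>0$. Among the schemes $R$ of this section with $\int_0^\alpha R\le B$, the constant scheme $B/\alpha$ minimizes $T_\alpha+2c/R(\alpha)$ if and only if $\alpha\le3/4$.
\end{proposition}

\subsection{Optimal Feedback}

We now determine $\Tl-\To$ to leading order. The first case covers rewards that come in tiers. Let $\Phi$ be the standard normal c.d.f.

\begin{theorem}\label{th:jump}
Let $R$ have jumps at $r_1,\dots,r_m\in(0,\alpha)$ and nowhere else, where $m\ge1$, and set $\lambda_j^\pm=\lambda^*(r_j\pm)$. Then $\sqrt N(\Tl-\To)$ converges to
\[
 \sum_{j=1}^m\sqrt{\frac{r_j}{1-r_j}}\,\frac{(\lambda_j^--\lambda_j^+)^2}{\lambda_j^-\lambda_j^+}
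 \int_{-\infty}^\infty\frac{\Phi(z)\Phi(-z)}{\lambda_j^+\Phi(z)+\lambda_j^-\Phi(-z)}\,dz>0 .
\]
The policy that announces only the time $T$ attains this limit.
\end{theorem}

For continuous $R$, define
\[
 H(r)=\int_0^r\frac{(\lambda^*)'(x)\,[\lambda^*(x)-(1-x)(\lambda^*)'(x)]}{\lambda^*(x)^3}\,dx,\qquad
 H_*(r)=\min_{[r,\alpha]}H .
\]
Since $(\lambda^*)'=R'/2c+\lambda^*/(2(1-r))$, the square bracket is at least $\lambda^*/2$. Thus $H$ rises and falls together with the effort. The set $O=\{r\in(0,\alpha):H(r)>H_*(r)\}$ is a disjoint union of open intervals. To \emph{freeze} the leaderboard on $(a,b)$ means to use the bracket $\{n:aN\le n<bN\}$.

\begin{theorem}\label{th:smooth}
If $R$ is continuous on $[0,\alpha]$, then
\[
 \lim_{N\to\infty}N(\Tl-\To)=\int_0^\alpha\frac{H(r)-H_*(r)}{(1-r)^2}\,dr .
\]
If $O$ has finitely many components, the limit is attained by freezing the leaderboard on each of them and keeping it live elsewhere. In general, freezing on finitely many components comes arbitrarily close.
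\end{theorem}

The limit is zero exactly when $\lambda^*$ is increasing. A freeze pays off while the effort falls, but uncertainty takes time to build up. For instance, if $\lambda^*$ first rises and then falls, strictly in both phases, the leaderboard should be frozen \emph{before} the effort peaks and stay frozen until the race ends.

\begin{example}
Let $R(r)=\kappa(1-r)^q$ with $\kappa,q>0$, as in \cite[Section~2.1]{NZ}. Then $\lambda^*$ is proportional to $2q(1-r)^q+(1-\alpha)^{q+1/2}(1-r)^{-1/2}$. This function decreases to the left of
\[
 r_*=1-(1-\alpha)(2q)^{-4/(2q+1)}
\]
and increases to its right. For $q\ge1/2$ we have $r_*\ge\alpha$, and it is asymptotically optimal to announce only the end. For $q<1/2$, the leaderboard should be switched on at rank $\max(r_*,0)$ and be live from then on.
\end{example}

We leave open the effect of private messages and of asymmetric equilibria, as well as the exact optimum for finite $N$ when $(\ell_n)_{n<n_0}$ is not increasing.

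\appendix
\section{Proofs}\label{se:proofs}

\subsection{Proofs for Section~\ref{se:game}}

\begin{proof}[Proof of Theorem~\ref{th:equilibrium}]
(i) \emph{Reformulation.} Fix a control $\lambda$ and let $Q=P^{0,\lambda}$. Under $Q$, player~1 never arrives and $n_t$ has intensity $(N-1-n_t)\lambda_t$. For a control $a$, let $u^a_t=\exp(-\frac12\int_0^ta_s\,ds)$, and write $w=u^\lambda$. The likelihood formula for point processes gives
\[
 E^{a,\lambda}[Z\1_{\{\tau^1>t\}}]=E^Q[Z(u^a_t)^2]
\]
for bounded $\cF_t$-measurable $Z$. If $Z$ depends only on $\xi$ and $(n_s)_{s\le t}$, exchangeability then yields $E[ZM_t]=NE^Q[Zw_t^2]$.

Let $\hat\lambda$ be the conditional expectation of $\ell_{n_t}$ given the $\G$-predictable $\sigma$-field under $dt\otimes dQ$. It is a control. Every optional process of the augmented filtration is a.e.\ equal to a $\G$-predictable one. Hence \eqref{eq:equilibrium} holds if and only if $E\int h_tM_t(\lambda_t-\ell_{n_t})\,dt=0$ for all bounded $\G$-predictable $h$ with bounded time support. By the preceding identity, this is equivalent to $\lambda=\hat\lambda$, $dt\otimes dQ$-a.e.

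Consider the increasing process $A_t=R_1-R_{n_t+1}$ and the positive semidefinite form
\[
 \cE(u,\eta)=E^Q\Big[4c\int_0^\infty u'\eta'\,dt+\int_0^\infty u\eta\,dA+u_\infty\eta_\infty R_{n_\infty+1}\Big].
\]
It is finite on the span of the processes $u^a$. For $u=u^a$, integration by parts gives
\[
 J(a;\lambda)=E^Q\int_0^\infty u_t^2\,(a_tR_{n_t+1}-ca_t^2)\,dt=R_1-\cE(u,u).
\]
So $\lambda$ is an equilibrium if and only if $w$ minimizes $\cE(u,u)$ over the set of all $u^a$. This set is convex, because a convex combination of $u^a$ and $u^b$ is generated by a weighted average of $a$ and $b$.

(ii) \emph{A martingale.} By \eqref{eq:diff} and $\ell_{N-1}=0$, the bounded process $2cw_t\ell_{n_t}+\int_0^tw\,dA$ has zero drift under $Q$, so it is a martingale. Suppose that
\begin{equation}\label{eq:nostall}
 w_\infty R_{n_\infty+1}=0\quad Q\mbox{-a.s.}
\end{equation}
Then $w_\infty\ell_{n_\infty}=0$, and hence $2cw_t\ell_{n_t}=E^Q[\int_{(t,\infty)}w\,dA\,|\,\cF_t]$. Taking $t=0$ gives $\cE(w,1)=2c\ell_0=R_1-v_0$. Moreover, for $\eta=u^a-w$, Fubini's theorem and $4cw'=-2c\lambda w$ give
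\begin{equation}\label{eq:variation}
 \cE(w,\eta)=E^Q\int_0^\infty\eta'_t\,(4cw'_t+2cw_t\ell_{n_t})\,dt=2cE^Q\int_0^\infty\eta'w(\hat\lambda-\lambda)\,dt .
\end{equation}

(iii) \emph{Sufficiency.} Let $\lambda=\hat\lambda$. Then $E^Q\int w_t^2\ell_{n_t}\,dt=E^Q\int w_t^2\lambda_t\,dt\le1$. So $\ell_{n_\infty}=0$ on $\{w_\infty>0\}$, which implies \eqref{eq:nostall}. By \eqref{eq:variation}, $\cE(w,u^a-w)=0$ for all $a$, and therefore $w$ is a minimizer. The choice $a=0$ gives $\cE(w,w)=\cE(w,1)$; that is, $J(\lambda;\lambda)=v_0$. Finally, \eqref{eq:equilibrium} yields $E\int g_{n_t}\,dt=E\int\lambda_tM_t\,dt=En_\infty\le N$. Thus $g_{n_\infty}=0$ a.s., meaning that no positive reward is left.

(iv) \emph{Necessity.} Let $w$ be a minimizer. The control $\lambda+\eps$ generates $u=we^{-\eps t/2}$, for which $u\le w$, $u_\infty=0$ and
\[
 4c\int u'^2\,dt\le4c\int w'^2\,dt+4c\eps\int w|w'|\,dt+c\eps\le4c\int w'^2\,dt+3c\eps .
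\]
Minimality gives $E^Q[w_\infty^2R_{n_\infty+1}]\le3c\eps$ for all $\eps>0$, which is \eqref{eq:nostall}.

Now let $L$ bound $\lambda$ and $\hat\lambda$, fix $t_0>0$, and let $\sigma=\inf\{t:w_t\le\sqrt\eps\}$. For small $\eps$ we have $\sigma>t_0$. Define
\[
 \eta_t=-\frac\eps2\int_0^{t\wedge t_0}w(\hat\lambda-\lambda)\,ds\quad(t\le\sigma),\qquad
 \eta_t=\eta_\sigma\frac{w_t}{w_\sigma}\quad(t>\sigma).
\]
Then $|\eta|\le\eps Lt_0/2$, and hence $|\eta|\le w/2$ for small $\eps$. It follows that $w+\eta=u^a$, where
\[
 a_t=\big(\lambda_t+\eps(\hat\lambda_t-\lambda_t)\1_{\{t\le t_0\}}\big)\frac{w_t}{w_t+\eta_t}\quad(t\le\sigma),\qquad a_t=\lambda_t\quad(t>\sigma)
\]
is a control with values in $[0,2L]$. Convexity and minimality imply $\cE(w,\eta)\ge0$. After $\sigma$ we have $w\le\sqrt\eps$ and $\int_\sigma^\infty|\eta'|\,dt\le|\eta_\sigma|$, so that \eqref{eq:variation} gives
\[
 0\le-c\eps\,E^Q\int_0^{t_0}w^2(\hat\lambda-\lambda)^2\,dt+cL^2t_0\,\eps^{3/2}.
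\]
Dividing by $\eps$ and letting $\eps\to0$ shows that $\lambda=\hat\lambda$ a.e.\ on $[0,t_0]$. As $t_0$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:bracket}]
Let all players use some control $\lambda$. Arrivals occur one at a time, so $n_\sigma=j$. While $I$ is displayed, $\lambda_t$ is a function of $t$ and of the public history up to $\sigma$. The $N-j$ remaining players therefore arrive independently with this intensity until the bracket is left. Thus the law of $n_t$ given $\cG_t$ is the law of $Z$ in \eqref{eq:bracket}, with $\theta=\theta_t$, conditioned on $Z\in I$. Condition \eqref{eq:equilibrium} now reduces to \eqref{eq:bracket}. The right-hand side of that equation is a bounded smooth function of $\theta\ge0$, so there is a unique solution starting at zero. We conclude bracket by bracket.

Formula \eqref{eq:dark} follows from the identity
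\begin{equation}\label{eq:sizebias}
 E[(N-Z)f(Z)]=N(1-r)E[f(\Bin(N-1,r))],\qquad Z\sim\Bin(N,r).\qedhere
\end{equation}
\end{proof}

\subsection{Proofs for Section~\ref{se:principal}}

\begin{proof}[Proof of Proposition~\ref{pr:decomp}]
Let $p_t=P(t<T|\cG_t)$. Since $g_n=0$ for $n\ge n_0$, equation \eqref{eq:equilibrium} reads $\lambda_tE[M_t|\cG_t]=p_t\la g\ra_t$, where $g_{n_0-1}\le\la g\ra_t\le g_0$. Hence
\[
 ET=E\int_0^\infty p_t\,dt=E\int_0^\infty\frac{\lambda_tM_t}{\la g\ra_t}\,dt .
\]
The part of this integral after $T$ is $D$. Before $T$ we may replace $M_t$ by its conditional mean
\[
 \la g/\ell\ra_t=\Cov_t(1/\ell,g)+\la1/\ell\ra_t\la g\ra_t .
\]
This gives $\Delta+E\int_0^T\lambda_t/\ell_{n_t}\,dt$. For $n<n_0$ we have $E\int\1_{\{n_t=n\}}(N-n)\lambda_t\,dt=P(n_\infty>n)=1$, so the last expectation equals $\Tl$.

The bounds \eqref{eq:late} follow from $E\int_T^\infty\lambda_tM_t\,dt=E[n_\infty-n_0]\le N-n_0$. If $T$ is a $\G$-stopping time, then $p_t=0$ for $t\ge T$. Thus $\lambda M=0$ a.e.\ after $T$, and $D=0$.
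\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:live}]
If $\ell$ is increasing on $\{0,\dots,n_0-1\}$, then $1/\ell$ and $g$ are both decreasing there. Their covariance is nonnegative under any law, so that $\Delta\ge0$. As $D\ge0$, we obtain $ET\ge\Tl$ for all policies and equilibria.

Suppose instead that $\ell_n>\ell_{n+1}$ with $n\le n_0-2$. Use the bracket $\{n,n+1\}$ and singletons otherwise. Then $D=0$, and the covariance vanishes while a singleton is displayed. After $\{n,n+1\}$ is entered and until it is left, $\lambda_t>0$ and the conditional law charges both states. Since $1/\ell_n<1/\ell_{n+1}$ and $g_n>g_{n+1}$, the covariance is then strictly negative. Hence $\Delta<0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:NZ}]
The first claim follows from \eqref{eq:diff}. For the optimal rewards, \cite[Theorem~4.3]{NZ} states that $\ell_n^2$, $n<n_0$, is proportional to $\frac{m-1}{m(N+m-1)}$, where $m=N-n$. Clearing denominators shows that $\ell_{n+1}\ge\ell_n$ if and only if $(m-1)(m-2)\ge N$. Among $n\le n_0-2$, this is most restrictive for $n=n_0-2$.
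\end{proof}

\subsection{Proofs for Section~\ref{se:large}}

Below, $C$ denotes constants that do not depend on $N$, the policy or the equilibrium. We write $G_n=g_n/N$ and $G(r)=(1-r)\lambda^*(r)$.

\begin{lemma}\label{le:approx}
We have $\max_{n<n_0}|\ell_n-\lambda^*(n/N)|\le C/N$ and $|\Tl-T_\alpha|\le C/N$. If $R$ is continuous, then $|\ell_{n+1}-\ell_n|\le C/N$ for $n\le n_0-2$. Moreover, $N(\ell_{n+1}-\ell_n)-(\lambda^*)'(n/N)\to0$, uniformly for $n/N$ in compact subsets of the open intervals where $R$ is $C^1$.
\end{lemma}

\begin{proof}
Extend $R$ and $v=R-2c\lambda^*$ by zero beyond $\alpha$. Then $v$ is Lipschitz and $2(1-r)v'=v-R$ a.e. For $n<n_0$, it follows that
\[
 v(\tfrac nN)-v(\tfrac{n+1}N)=\frac{R(\frac nN)-v(\frac nN)}{2(N-n-1)}+\eps_n,\qquad
 |\eps_n|\le\frac C{N^2}+\frac CN\big(R(\tfrac nN)-R(\tfrac{n+1}N)\big).
\]
The values $v_n$ satisfy the same recursion without $\eps_n$. Hence $e_n=v_n-v(n/N)$ satisfies $|e_n|\le|e_{n+1}|+|\eps_n|$ and $e_{n_0}=0$. Summation gives the first bound. The second follows because $1/G$ has bounded variation, and the remaining claims follow from \eqref{eq:diff}.
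\end{proof}

In particular, $\ell_n$ and $G_n$, $n<n_0$, are bounded and bounded away from zero, uniformly in large $N$.

Next, we change the clock so that the law of the arrivals no longer depends on the policy. Given an equilibrium and $r\in[0,1)$, set
\[
 \rho_t=1-e^{-\int_0^t\lambda_s\,ds},\qquad \gamma_r=\inf\{t:\rho_t>r\},\qquad X_r=n_{\gamma_r}\wedge n_0,\qquad A_r=\{X_r<n_0\}.
\]
As $T<\infty$ a.s., we have $\gamma_r<\infty$ on $A_r$. From here on, $\la\cdot\ra$, $\Cov$ and $\Var$ without a subscript, when applied to functions of $n$, refer to the law of $X_r$ given $\cG_{\gamma_r}$ and $A_r$. Since $\lambda\,dt=d\rho/(1-\rho)$,
\begin{equation}\label{eq:Delta}
 \Delta=\int_0^1\frac{\delta_N(r)}{1-r}\,dr,\qquad \delta_N(r)=E\Big[\1_{A_r}\frac{\Cov(1/\ell,G)}{\la G\ra}\Big].
\end{equation}

\begin{lemma}\label{le:clock}
The process $X$ is Markov with respect to $(\cF_{\gamma_r})$. It has the law of $(Z_r\wedge n_0)$, where $Z_r$ is the number of points in $[0,r]$ among $N$ independent uniform points in $[0,1]$. If $r_1,\dots,r_m$ are the jumps of $R$ in $(0,\alpha)$, where $m\ge0$, then
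\begin{equation}\label{eq:bound}
 |\delta_N(r)|\le\frac CN+C\sum_{j=1}^me^{-2N(r-r_j)^2}.
\end{equation}
For fixed $r'\in(\alpha,1)$, the contribution of $[r',1)$ to \eqref{eq:Delta} is exponentially small in $N$, uniformly over policies and equilibria.
\end{lemma}

\begin{proof}
Let $\mathcal Lf(n)=(N-n)(f(n+1)-f(n))\1_{\{n<n_0\}}$. The process $f(n_t\wedge n_0)-\int_0^t\mathcal Lf(n_s\wedge n_0)\lambda_s\,ds$ is a martingale, bounded up to $\gamma_r$. By optional sampling, $f(X_r)-\int_0^r\mathcal Lf(X_x)\frac{dx}{1-x}$ is a martingale. Here we use that $X_x=n_0$, and hence $\mathcal Lf(X_x)=0$, whenever $\gamma_x=\infty$. This martingale problem characterizes the stated Markov chain.

Let $\bar r=r\wedge\alpha$. A conditional variance is at most the mean square distance to any constant, so
\[
 |\delta_N(r)|\le CE\big[\1_{A_r}\big((\ell_{X_r}-\lambda^*(\bar r))^2+(G_{X_r}-G(\bar r))^2\big)\big].
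\]
On $A_r$ we have $X_r/N<\alpha$. By Lemma~\ref{le:approx}, both differences are at most $C(|X_r/N-r|+1/N)$ unless some $r_j$ lies in the closed interval between $X_r/N$ and $r$. That event has probability at most $2e^{-2N(r-r_j)^2}$ by Hoeffding's inequality, and \eqref{eq:bound} follows.

Finally, $|\delta_N(r)|\le CP(A_r)$, and the Markov property gives
\[
 \int_{r'}^1\frac{P(A_r)}{1-r}\,dr\le P(A_{r'})\sum_{n<n_0}\frac1{N-n}\le Ce^{-2N(r'-\alpha)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
(i) Lemma~\ref{le:clock} shows that $|\Delta|\le CN^{-1/2}$. Combine this with Proposition~\ref{pr:decomp} and Lemma~\ref{le:approx}, noting that $1/\ell_{n_0-1}=2c/R(\alpha)+O(1/N)$.

(ii) It remains to find the limit of $D$. The first bracket is $\{0,\dots,k-1\}$ with $k=\lceil\beta N\rceil$, and no effort is made once it is left. Until then $\rho_t$ follows a deterministic path. This path tends to $1$ because the right-hand side of \eqref{eq:bracket} is positive. Using \eqref{eq:sizebias},
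\[
 D=\int_0^1\frac{E[(N-Z_r)\1_{\{n_0\le Z_r<k\}}]}{E[g_{Z_r}|Z_r<n_0]}\,\frac{dr}{1-r}
  =\int_0^1\frac{P(n_0\le\Bin(N-1,r)<k)}{E[G_{Z_r}|Z_r<n_0]}\,dr .
\]
The last integrand is uniformly bounded, and its numerator tends to $\1_{(\alpha,\beta)}(r)$ a.e. For $r>\alpha$ and $1\le n<n_0$,
\[
 \frac{P(Z_r=n-1)}{P(Z_r=n)}=\frac{n(1-r)}{(N-n+1)r}\le\frac{\alpha(1-r)}{(1-\alpha)r}<1 .
\]
So, given $Z_r<n_0$, the variable $n_0-Z_r$ has geometric tails uniformly in $N$, and the denominator tends to $G(\alpha)$. Therefore $D\to(\beta-\alpha)/G(\alpha)$, as claimed.

(iii) The same computation applies with $k=N+1$. Moreover,
\[
 T=\int_0^U\frac{dr}{(1-r)\lambda_N(r)},
\]
where $U=\rho_T$ is distributed as the $n_0$-th order statistic of $N$ uniform points. In particular, $\sqrt N(U-\alpha)$ is tight. We have $\lambda_N\to\lambda^*$ a.e.\ on $(0,\alpha)$. For each fixed $z$, the central limit theorem shows that $\lambda_N(r)\ge C^{-1}P(\Bin(N-1,r)<n_0)$ is bounded away from zero on $[0,\alpha+z/\sqrt N]$, uniformly in large $N$. Hence $T\to T_\alpha$ in probability.
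\end{proof}

\begin{proof}[Proof of Remark~\ref{rk:consolation}]
By \eqref{eq:dark}, the dark race satisfies
\[
 ET=\int_0^1\frac{P(Z_r<n_0)}{(1-r)\lambda_N(r)}\,dr .
\]
For the original rewards, \eqref{eq:sizebias} bounds the integrand by $\max_{n<n_0}1/G_n\le C$. The formulas \eqref{eq:live} are linear in the rewards, and the added rewards raise $\ell_n$ by $(N-n-1)/(3cN^2)$. Thus $\lambda_N(r)$ increases by $(N-1)(1-r)/(3cN^2)$. The bound on the integrand persists, and its limit for $r<\alpha$ is still $1/G(r)$ a.e. For $r>\alpha$ it now tends to zero, since the numerator is exponentially small. Bounded convergence gives $ET\to T_\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:equal}]
We use the parametrization from the proof of \cite[Theorem~3.1]{NZ}. Set $a=\sqrt{1-\alpha}$ and $f(x)=2cx\lambda^*(1-x^2)$ for $x\in[a,1]$. Then $df(x)=x\,d[R(1-x^2)]$ and $f(a)=aR(\alpha)$. So $f$ is positive and increasing, and it is constant exactly when $R$ is. A change of variables and Fubini's theorem give
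\[
 T_\alpha+\frac{2c}{R(\alpha)}=2c\int_{[a,1]}\frac{d\mu}f,\qquad\int_0^\alpha R\,dr=\int_{[a,1]}f\,d\nu,
\]
where $\mu=2\,dx+a\delta_a$ and $\nu=(1+x^{-2})\,dx$. We compute
\[
 \theta:=\frac{\mu[a,1]}{\nu[a,1]}=\frac{a(2-a)}{1-a^2},\qquad\frac{\mu[x,1]}{\nu[x,1]}=\frac{2x}{1+x}\quad(a<x<1),
\]
and note that $\theta\ge1$ if and only if $\alpha\le3/4$.

If $\theta\ge1$, then $\mu[x,1]\le\theta\nu[x,1]$ for all $x$. As $f$ is increasing, $\int f\,d\mu\le\theta B$. The Cauchy--Schwarz inequality gives $\int d\mu/f\ge\mu[a,1]^2/(\theta B)$, with equality for the constant scheme.

If $\theta<1$, choose $x$ with $\mu[x,1]>\theta\nu[x,1]$ and perturb the constant $f$ in the direction $\1_{[x,1]}-\nu[x,1]/\nu[a,1]$. This produces a two-tier scheme with the same budget, and it strictly lowers the objective to first order.
\end{proof}

In the last two proofs we fix an arbitrary sequence of policies and equilibria. Since $D\ge0$ always, and $D=0$ for the proposed policies, it suffices to find an asymptotic lower bound for $\Delta$ and to show that these policies attain it.

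\begin{proof}[Proof of Theorem~\ref{th:jump}]
Substitute $r=r_j+z\sqrt{r_j(1-r_j)/N}$ near each $r_j$. By Lemma~\ref{le:clock}, the contribution to $\sqrt N\Delta$ from outside the windows $|z|\le z_0$ vanishes as $N\to\infty$ and then $z_0\to\infty$. Inside the windows, $\delta_N$ is bounded and
\[
 \frac{\sqrt N\,dr}{1-r}=\Big(\sqrt{\frac{r_j}{1-r_j}}+o(1)\Big)\,dz .
\]
Fix $j$ and $z$, and let $\chi(n)=\1_{\{n>r_jN\}}$. Then $P(A_r)\to1$ and $E\chi(X_r)\to\Phi(z)$. By Lemma~\ref{le:approx}, both $X_r/N-r_j$ and $\ell_{X_r}-\lambda_j^+\chi(X_r)-\lambda_j^-(1-\chi(X_r))$ tend to zero in $L^1$. Consequently,
\begin{align*}
 \delta_N(r)&=E\Big[\1_{A_r}\Big(\frac{\la G/\ell\ra}{\la G\ra}-\la1/\ell\ra\Big)\Big]\\
 &=E\Big[\frac{\1_{A_r}}{\lambda_j^+\la\chi\ra+\lambda_j^-(1-\la\chi\ra)}\Big]-\frac{\Phi(z)}{\lambda_j^+}-\frac{\Phi(-z)}{\lambda_j^-}+o(1).
\end{align*}
By Jensen's inequality, the expectation in the last line is at least
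\[
 \big(\lambda_j^+\Phi(z)+\lambda_j^-\Phi(-z)\big)^{-1}+o(1).
\]
Equality holds if only $T$ is announced, because $\la\chi\ra$ is then deterministic on $A_r$. It remains to integrate over $z$, using Fatou's lemma for the lower bound, bounded convergence for the proposed policy, and the identity
\[
 \frac px+\frac{1-p}y-\frac1{px+(1-p)y}=\frac{p(1-p)(x-y)^2}{xy\,(px+(1-p)y)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
(i) \emph{Reduction to variances.} Let $\nu$ be the first $r$ with $X_r=n_0$, and set
\[
 Y_r=\frac{1-X_r/N}{1-r\wedge\nu},\qquad W_N(r)=N\,E\big[\Var(Y_r\,|\,\cG_{\gamma_r})\big].
\]
We claim that
\begin{equation}\label{eq:reduction}
 N\Delta=\int_0^\alpha W_N\,dH+o(1).
\end{equation}
Fix $r\in(0,\alpha)$ near which $R$ is $C^1$, and let $\kappa=(1/\lambda^*)'(r)\,G'(r)$ and $\zeta(n)=n/N-r$. Given $\eps>0$, Lemma~\ref{le:approx} provides $\eta>0$ such that, for large $N$,
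\[
 \Big|\Big(\frac1{\ell_n}-\frac1{\ell_{n'}}\Big)(G_n-G_{n'})-\kappa\,(\zeta(n)-\zeta(n'))^2\Big|\le\eps\,(\zeta(n)-\zeta(n'))^2
\]
whenever $|\zeta(n)|,|\zeta(n')|\le\eta$. A covariance is half the mean of such a product over two independent copies, and $P(|\zeta(X_r)|>\eta)$ is exponentially small. Thus
\[
 E\big[\1_{A_r}|\Cov(1/\ell,G)-\kappa\Var(\zeta)|\big]=o(1/N).
\]
Replacing $\la G\ra$ by $G(r)$ in \eqref{eq:Delta} changes $\delta_N(r)$ by at most
\[
 CE\big[\1_{A_r}(\la|\zeta|\ra+1/N)\la\zeta^2\ra\big]=O(N^{-3/2}).
\]
Next, $E[\1_{A_r}\Var(\zeta)]$ is the minimum of $(1-r)^2E[\1_{A_r}(Y_r-V)^2]$ over $\cG_{\gamma_r}$-measurable $V$, and $P(A_r^c)$ is exponentially small. So it equals $(1-r)^2W_N(r)/N+o(1/N)$. Since $(1-r)\kappa/G(r)=H'(r)$, we obtain
\[
 \frac{N\delta_N(r)}{1-r}=H'(r)W_N(r)+o(1).
\]
For $r>\alpha$ we have $N\delta_N(r)\to0$. Now \eqref{eq:reduction} follows from Lemma~\ref{le:clock} with $m=0$ and bounded convergence, as $W_N$ is bounded on $[0,\alpha]$ by step~(ii).

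(ii) \emph{Lower bound.} By Lemma~\ref{le:clock}, $Y$ is an $(\cF_{\gamma_r})$-martingale. In law, it is a stopped version of $(1-Z_r/N)/(1-r)$. With $y(r)=r/(1-r)$, this gives $N\Var(Y_r)\le y(r)$, and $N\Var(Y_r)\to y(r)$ for $r<\alpha$. The projection $E[Y_r|\cG_{\gamma_r}]$ is also a martingale. Hence
\[
 K_N(r)=N\Var\big(E[Y_r|\cG_{\gamma_r}]\big)
\]
is increasing in $r$, with $0\le K_N\le y$ and $W_N=N\Var(Y_r)-K_N$.

The function $H_*$ is increasing, $H-H_*$ is nonnegative and Lipschitz and vanishes at $\alpha$, and $y-K_N$ is nonnegative and vanishes at $0$. Integration by parts yields
\begin{align*}
 \int_0^\alpha(y-K_N)\,dH&\ge\int_0^\alpha(y-K_N)\,d(H-H_*)\\
 &=-\int_0^\alpha(H-H_*)\,d(y-K_N)\ge-\int_0^\alpha(H-H_*)\,dy .
\end{align*}
Since $dy=dr/(1-r)^2$, this and \eqref{eq:reduction} give the required lower bound for $\liminf N\Delta$.

(iii) \emph{Attainment.} Freeze the leaderboard on finitely many components $(a_i,b_i)$ of $O$. As $b_i\le\alpha$, the time $T$ is announced and $D=0$. If $r<\alpha$ lies outside all $[a_i,b_i]$, then $X_r$ is displayed exactly, except with exponentially small probability. Thus $W_N(r)\to0$.

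Let $r\in(a_i,b_i)$ and let $\eps>0$ be small. Except with exponentially small probability, the $i$-th bracket is displayed at time $\gamma_r$ and was entered when $\rho$ had a value $\tilde a$ with $|\tilde a-a_i|\le\eps$. By the proof of Proposition~\ref{pr:bracket}, the conditional law of $X_r$ is then
\[
 j+\Bin\Big(N-j,\frac{r-\tilde a}{1-\tilde a}\Big),\qquad j=\lceil a_iN\rceil,
\]
conditioned on being smaller than $b_iN$. That conditioning removes an exponentially small mass. Letting $N\to\infty$ and then $\eps\to0$, we find
\[
 W_N(r)\to\frac{r-a_i}{(1-a_i)(1-r)}=y(r)-y(a_i).
\]
Finally, $H_*\equiv H(b_i)$ on $(a_i,b_i)$. So \eqref{eq:reduction} and integration by parts give
\[
 N\Delta\to\sum_i\int_{a_i}^{b_i}(y-y(a_i))\,dH=-\sum_i\int_{a_i}^{b_i}(H-H_*)\,dy .
\]
Exhausting the components of $O$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Aoyagi} M.~Aoyagi. Information feedback in a dynamic tournament. \emph{Games Econom. Behav.}, 70:242--260, 2010.
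\bibitem{Ball} I.~Ball. Dynamic information provision: Rewarding the past and guiding the future. \emph{Econometrica}, 91:1363--1391, 2023.
\bibitem{BCZ} E.~Bayraktar, J.~Cvitani\'c, and Y.~Zhang. Large tournament games. \emph{Ann. Appl. Probab.}, 29:3695--3744, 2019.
\bibitem{BEM} K.~Bimpikis, S.~Ehsani, and M.~Mostagir. Designing dynamic contests. \emph{Oper. Res.}, 67:339--356, 2019.
\bibitem{CGLW} B.~Chen, R.~Gao, J.~Lu, and Z.~Wang. Outcome disclosure and temporal refinement in multi-battle team contests. Preprint arXiv:2608.22694, 2026.
\bibitem{Ederer} F.~Ederer. Feedback and motivation in dynamic tournaments. \emph{J. Econ. Manag. Strategy}, 19:733--769, 2010.
\bibitem{EGKR} J.~Ely, G.~Georgiadis, S.~Khorasani, and L.~Rayo. Optimal feedback in contests. \emph{Rev. Econ. Stud.}, 90:2370--2394, 2023.
\bibitem{FJL} Q.~Fu, Q.~Jiao, and J.~Lu. Disclosure policy in a multi-prize all-pay auction with stochastic abilities. \emph{Econom. Lett.}, 125:376--380, 2014.
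\bibitem{HKL} M.~Halac, N.~Kartik, and Q.~Liu. Contests for experimentation. \emph{J. Polit. Econ.}, 125:1523--1569, 2017.
\bibitem{Jacod} J.~Jacod. Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete}, 31:235--253, 1975.
\bibitem{KG} E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{Amer. Econ. Rev.}, 101:2590--2615, 2011.
\bibitem{NZ} M.~Nutz and Y.~Zhang. A mean field competition. \emph{Math. Oper. Res.}, 44:1245--1263, 2019. arXiv:1708.01308.
\bibitem{NZ2} M.~Nutz and Y.~Zhang. Mean field contest with singularity. arXiv:2103.04219, 2021.
\bibitem{YZZ} X.~Yu, Y.~Zhang, and Z.~Zhou. Teamwise mean field competitions. arXiv:2006.14472, 2020.
\end{thebibliography}

\end{document}
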